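# On the hardness of the maximum dimension problem of codeword stabilized codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A codeword stabilized (CWS) quantum code is built from a graph and a classical code. Computing its distance from these two objects is NP-hard. We consider the corresponding design problem: given only the graph, how large can a CWS code of distance at least $d$ be? We show that the decision version of this problem is NEXP-complete for every fixed $d\ge 2$. On $n$-vertex graphs, it is NEXP-hard even to approximate the largest dimension within a factor $n^{\varepsilon}$, where $\varepsilon>0$ is an absolute constant. Hence no polynomial-time algorithm achieves this factor, unconditionally, while a greedy algorithm achieves the factor $(3n+1)^{d-1}$. If the classical code must be linear, the decision problem is NP-complete. The hardness results hold for graphs of graph state distance at least $d$. Our main tool shows that, for every fixed $d\ge2$, the errors of weight less than $d$ on a suitable graph state simulate any given list of classical errors exactly.

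## I. Introduction

It has been known since 1997 that stabilizer codes are not always the largest quantum codes of a given length and distance. The first example was the five-qubit code of dimension 6 and distance 2 of Rains, Hardin, Shor and Sloane [1]. Cross, Smith, Smolin and Zeng [2] placed this code and all stabilizer codes in a common framework, that of codeword stabilized (CWS) codes. A graph $G$ turns quantum errors into classical errors, and a classical code $C$ detects them. Linear codes $C$ give stabilizer codes, and nonlinear ones can give more.

This framework comes with a standard way of searching for codes, due to Chuang, Cross, Smith, Smolin and Zeng [3] and developed further in [4], [5]. One fixes $G$ and a target distance $d$, and finds the largest admissible $C$ by a clique search. We write $K_d(G)$ for its size, which is the dimension of the resulting quantum code.

*Hardness of problems related to code design.* Previous hardness results for CWS codes concern the evaluation of a given code. Kapshikar and Kundu [6] proved that the minimum distance problem is NP-complete, by keeping $G$ in a fixed family of 4-cycle free graphs and placing the hard instance in a linear code $C$. Grigorescu, Jha and Samperton [7] proved hardness for the distance of the graph state itself. Ostrovsky [8] and Kapshikar [9] have since obtained additive gaps linear in the length.

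We exchange the roles that the two objects have in [6]: the instance is the graph, and the classical code is ours to choose. Much less is known about this problem. The search is described as NP-complete in [3], on the strength of the reduction to clique. That reduction produces up to $2^n$ vertices from an $n$-vertex graph, so it gives membership in NEXP (nondeterministic exponential time) and no lower bound. We are not aware of an earlier hardness proof for $K_d(G)$.

The closest results are at the level of NP. DalFavero et al. [10] prove that a design problem for stabilizer codes is NP-complete, by a reduction from set cover. The graphs in the clique search are Cayley graphs of binary vector spaces, and Godsil and Rooney [11], following [12], prove that clique is NP-hard on such Cayley graphs when they are written out in full. Translation-invariant problems on grids can be NEXP-complete [13], [14], but there the local rules may be designed freely. Here the forbidden differences are dictated by a graph state and a distance.

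### A. Our results and proof overview

Our main result is the following. The graph state distance $\mathrm{Gdist}(G)$ is defined in Section II.

**Theorem 1.** *There is an absolute constant $\varepsilon>0$ such that the following holds for every fixed $d\ge2$. Given an $n$-vertex graph $G$ and an integer $K$ in binary, it is NEXP-complete to decide whether $K_d(G)\ge K$, and NEXP-hard to distinguish $K_d(G)\ge K$ from $K_d(G)<K/n^{\varepsilon}$. Both statements remain true under the promise $\mathrm{Gdist}(G)\ge d$.*

All our reductions are deterministic polynomial-time many-one reductions. The promise means that degeneracy plays no part in the hardness. Since $\mathrm{NP}\ne\mathrm{NEXP}$, the decision problem is provably outside NP, already for codes that detect a single error. The next theorem gives two points of comparison.

**Theorem 2.** *Fix $d\ge2$. If $C$ is required to be linear, the decision problem is NP-complete, also under the promise $\mathrm{Gdist}(G)\ge d$. Moreover, for every $n$-vertex graph $G$, an admissible linear code of size at least $K_d(G)/(3n+1)^{d-1}$ can be found in polynomial time.*

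The second statement is the usual Gilbert–Varshamov argument. Together, the theorems show that for each fixed $d\ge 2$, the best additive error with which the number of logical qubits $\log_2K_d(G)$ can be estimated in polynomial time is $\Theta(\log n)$.

Both hardness proofs rest on one lemma. For $S\subseteq\mathbb F_2^r\setminus\{0\}$, let $\rho(S)$ be the largest density of a classical code that detects every error in $S$. A superscript "lin" indicates that only linear codes are allowed.

**Lemma 1.** *Fix $d\ge2$. There is a polynomial-time algorithm that, given a list of the elements of $S\subseteq\mathbb F_2^r\setminus\{0\}$, outputs an integer $\kappa$ and an $n$-vertex graph $G$ with $\mathrm{Gdist}(G)\ge d$, such that*
$$K_d(G)=2^{n-\kappa}\rho(S),\qquad K_d^{\rm lin}(G)=2^{n-\kappa}\rho^{\rm lin}(S).$$
*Here $n\le(|S|+c_d)^4$, where $c_d$ depends only on $d$.*

It is easy to make the elements of $S$ occur among the errors induced by a graph. The difficulty is that all other errors of weight less than $d$ come with them. These pose a packing problem of their own, and the uncertainty in its optimum could exceed the gap we want to preserve. We handle this by adding many more errors, until the unwanted packing problem has a perfect solution costing exactly $\kappa$ check bits. Small 4-cycle free graphs, through the distance bound of [6], let us realize the resulting errors on a graph state.

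It then remains to show that $\rho(S)$ is NEXP-hard to approximate. We do this with standard tools for probabilistically checkable proofs (PCPs), followed by the embedding method of [11], [12].

#### Organization of the paper

Section II contains the definitions and the results we quote. Lemma 1 is proved in Section III, and the two theorems in Section IV. The PCP construction is in the appendix.

## II. Preliminaries

### A. Classical codes

Let $V$ be a finite vector space over $\mathbb F_2$ and let $S\subseteq V\setminus\{0\}$. A code $J\subseteq V$ *detects* $S$ if no two of its elements differ by an element of $S$. Thus $\rho(S)$ is the maximum of $|J|/|V|$ over such codes, and $\rho^{\rm lin}(S)$ is the maximum over such subspaces.

Neither quantity changes if $V$ is replaced by the span of $S$. In one direction, restrict a code to the coset of the span where it is densest. In the other, add a complementary subspace.

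**Claim 1.** *Given $V$ and $S$, a subspace $J$ that detects $S$ and has $|J|\ge|V|/(|S|+1)$ can be found in polynomial time.*

*Proof.* Start with $J=\{0\}$. While $J$ has more than $|S|+1$ cosets, list $|S|+2$ of them. One of these misses $S\cup\{0\}$, and we adjoin it to $J$. ∎

### B. CWS codes

Let $G$ be a simple graph on $n$ vertices, with adjacency matrix $A_G$ and graph state $|G\rangle$. We ignore phases of Pauli operators. The weight of $E=X(a)Z(b)$ is the number of qubits on which it acts nontrivially, and its induced classical error is
$$\mathrm{Cl}_G(E)=b+A_Ga .$$
The *graph state distance* $\mathrm{Gdist}(G)$ is the least weight of a nontrivial $E$ with $\mathrm{Cl}_G(E)=0$.

For $C\subseteq\mathbb F_2^n$ with $0\in C$, the code $\mathrm{CWS}(G,C)$ is the span of the orthonormal states $Z(c)|G\rangle$, $c\in C$. It has distance at least $d$ if it detects all Pauli errors of weight less than $d$. In that case we call $C$ *admissible*.

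**Fact 1** ([2], Theorem 3). *The code $C$ is admissible if and only if every $E=X(a)Z(b)$ of weight less than $d$ satisfies the following.*

1. *If $\mathrm{Cl}_G(E)\ne0$, then $C$ detects $\mathrm{Cl}_G(E)$.*
2. *If $\mathrm{Cl}_G(E)=0$, then $a\cdot c=0$ for all $c\in C$.*

The second condition is vacuous when $\mathrm{Gdist}(G)\ge d$.

**Fact 2** ([6], Lemmas 1 and 4). *A 4-cycle free graph of minimum degree $\delta$ has graph state distance at least $\delta$. Such graphs exist with $\delta$ arbitrarily large.*

### C. The maximum dimension problem

The quantity $K_d(G)$ is the largest size of an admissible code, and $K_d^{\rm lin}(G)$ is the largest size of an admissible linear code.

**Problem 1** (Maximum dimension, $\mathrm{MaxDim}_d$).

- Instance: An $n$-vertex graph $G$ and an integer $K$ in binary.
- Yes: $K_d(G)\ge K$.
- No: $K_d(G)<K$.

**Problem 2** (Approximate maximum dimension, $\mathrm{GapDim}_{d,\varepsilon}$).

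- Instance: As in Problem 1.
- Yes: $K_d(G)\ge K$.
- No: $K_d(G)<K/n^{\varepsilon}$.

We reduce from the following problem.

**Problem 3** (Oracle-3SAT).

- Instance: A Boolean formula $\Psi(u,y_1,y_2,y_3)$, where $u$ has $m$ bits and each $y_i$ is a bit, together with projections $\pi_1,\pi_2,\pi_3$ onto three disjoint blocks of $m'\geq 1$ bits of $u$.
- Yes: Some $g:\{0,1\}^{m'}\to\{0,1\}$ makes $\Psi(u,g(\pi_1u),g(\pi_2u),g(\pi_3u))$ true for all $u$.
- No: There is no such $g$.

**Fact 3** ([15]). *Oracle-3SAT is NEXP-complete.*

### D. Pseudorandom sets

A multiset $\Sigma$ in $\mathbb F_2^N$ is *$\lambda$-biased* if every nontrivial character has average at most $\lambda$ in absolute value on $\Sigma$. Equivalently, the operator $f\mapsto\mathbb E_{\sigma\in\Sigma}f(\cdot+\sigma)$ has norm at most $\lambda$ on functions of mean zero. Linear surjections preserve this property.

**Fact 4** ([16]). *A $\lambda$-biased multiset in $\mathbb F_2^N$ can be constructed in time $\mathrm{poly}(N/\lambda)$.*

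**Fact 5** (Expander walks [17]). *Fix $\gamma>0$. Given a finite set $\Omega$ and an integer $\nu\ge2$, one can construct in time $\mathrm{poly}(|\Omega|,\nu)$ a list of $O(\log\nu)$-tuples from $\Omega$, such that every subset of density at least $\gamma$ is met by all but a $1/\nu$ fraction of the tuples.*

## III. Simulating classical errors on a graph state

In this section we prove Lemma 1. Put $w=d-1$ and let $V$ be the span of $S$. Implied constants may depend on $d$.

Let $\ell=2^k$ be the least power of two that exceeds both $|S|$ and a sufficiently large constant depending on $d$. Set
$$\kappa=(3w-1)k,\qquad Q=\mathbb F_2^{\kappa},\qquad U=V\times Q,\qquad M_0=10w^2k\ell^3 .$$
Then $|Q|=\ell^{3w-1}$, and since $\ell$ is large,
$$wM_0^{\,w-1}\le|Q|/4. \tag{1}$$

We first construct the classical errors that certain single-qubit errors will induce. In a list of vectors of $U$, call a set of entries *null* if it has between $1$ and $w$ members and their $Q$-components sum to zero.

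**Lemma 2.** *One can construct in polynomial time a list $t_1,\dots,t_M\in U$, with $M\le M_0$, such that:*

*(a) the sum of every null set lies in $S\times\{0\}$;*

*(b) every nonzero element of $(S\cup\{0\})\times Q$ is the sum of a set of $w$ entries.*

*Proof.* We extend the list in two stages, maintaining (a). Its length will never exceed $M_0$, so an entry belongs to at most $M_0^{w-1}$ sets of size at most $w$.

*Stage 1.* For each $s\in S$ in turn, append
$$(s,q_1),\ (0,q_2),\ \dots,\ (0,q_w),\qquad\text{where } q_1+\dots+q_w=0 .$$
These entries form a null set with sum $(s,0)$.

Choose the $q_i$ uniformly subject to their sum being zero. Any other set of size at most $w$ that contains a new entry contains a nonempty proper subset of the new entries. It is therefore null with probability $1/|Q|$. By (1), some choice creates no other null set, and we find it by exhaustive search.

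*Stage 2.* The remaining *targets* are the pairs $(s,q)$ with $s\in S\cup\{0\}$ and $q\ne0$. A target is *covered* if it is the sum of a set of $w$ entries. In each round we append at most $w\ell^3$ entries:

- for each $s\in S\cup\{0\}$, a class $P_s$ of $\ell^2$ entries with $V$-component $s$;
- $w-1$ further classes, each of $\ell^3$ entries with $V$-component $0$.

Their $Q$-components are uniform and $2w$-wise independent. We then delete every new entry that lies in a null set. This preserves (a), and targets already covered stay covered.

Fix a target $(s,q)$. A *transversal* consists of one entry of $P_s$ and one entry from each of the $w-1$ further classes. There are exactly $\ell^{3w-1}=|Q|$ transversals. Let $\mathcal A_\alpha$ be the event that the transversal $\alpha$ sums to $(s,q)$.

Sums of $Q$-components over two distinct nonempty sets of at most $w$ new entries are independent and uniform. Hence the events $\mathcal A_\alpha$ have probability $1/|Q|$ and are pairwise independent, and
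$$\Pr\Big[\bigcup_\alpha\mathcal A_\alpha\Big]\ge1-\binom{|Q|}{2}|Q|^{-2}\ge\frac12 .$$

Now condition on $\mathcal A_\alpha$. The set $\alpha$ is not null, because $q\ne0$. Consider any other set of at most $w$ entries that meets $\alpha$. Its new entries form a nonempty set different from $\alpha$, so it is null with conditional probability $1/|Q|$. By (1), the conditional probability that $\alpha$ loses an entry is at most $1/4$.

Summing over $\alpha$, the target is covered after the deletions with probability at least $1/2-1/4=1/4$. So some outcome covers at least a quarter of the targets not yet covered.

To find such an outcome, generate the $Q$-components by evaluating a random polynomial of degree less than $2w$ over $\mathbb F_{\ell^{3w}}$ at distinct points, and applying a linear surjection onto $Q$. There are $\ell^{6w^2}$ such polynomials, and we try all of them.

There are at most $2^{3wk}$ targets, and $2(3/4)^3<1$. Thus $9wk$ rounds cover all of them. The length stays at most $w\ell+9w^2k\ell^3\le M_0$. ∎

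*The graph.* By (b), the list spans $U$. Choose $I\subseteq[M]$ so that $(t_i)_{i\in I}$ is a basis. By Fact 2, fix a graph $\Gamma$ of constant size with $\mathrm{Gdist}(\Gamma)\ge w+2$. Construct $G$ as follows.

1. Start with the vertex set $[M]$. Join $j\notin I$ to $i\in I$ when $t_i$ occurs in the expansion of $t_j$ in the basis.
2. For each $i\in I$, take a new copy $\Gamma_i$ of $\Gamma$ and identify one of its vertices with $i$.

The number of vertices is $n=O(k\ell^3)$, which is at most $(|S|+c_d)^4$ for a suitable $c_d$.

Let $e_v$ be the unit vector at the vertex $v$, and define a linear injection $\psi:U\to\mathbb F_2^n$ by $\psi(t_i)=e_i$ for $i\in I$. Its image consists of the vectors supported on $I$. Put $E_i=Z_i$ for $i\in I$, and $E_j=X_j$ for $j\in[M]\setminus I$. By construction,
$$\mathrm{Cl}_G(E_j)=\psi(t_j)\qquad\text{for all }j\in[M]. \tag{2}$$

**Claim 2.** *If $E$ has weight at most $w$ and $\mathrm{Cl}_G(E)\in\psi(U)$, then $E$ is a product of at most $w$ distinct operators $E_j$.*

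*Proof.* Let $E'$ be the restriction of $E$ to $\Gamma_i$. A vertex of $\Gamma_i$ other than $i$ has all its neighbours in $\Gamma_i$, and $\mathrm{Cl}_G(E)$ vanishes there. Hence $\mathrm{Cl}_{\Gamma_i}(E')\in\{0,e_i\}$. One of $E'$ and $Z_iE'$ therefore induces the zero error on $\Gamma_i$. It has weight at most $w+1<\mathrm{Gdist}(\Gamma)$, so it is the identity. Thus $E'$ is the identity or $Z_i$.

In particular, $E$ has no $X$-part on $I$. A vertex $j\in[M]\setminus I$ has neighbours only in $I$, so the $j$-th coordinate of $\mathrm{Cl}_G(E)$ is the $Z$-part of $E$ at $j$. This coordinate vanishes, so $E$ acts at $j$ as the identity or as $X_j$. ∎

**Claim 3.** *There is a linear map $\varphi:\mathbb F_2^n\to U$ with $\varphi\psi=\mathrm{id}$ and the following property. For every nontrivial $E$ of weight at most $w$, the vector $\varphi(\mathrm{Cl}_G(E))$ either has nonzero $Q$-component or lies in $S\times\{0\}$.*

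*Proof.* Set $\varphi(e_i)=t_i$ for $i\in I$. For errors with $\mathrm{Cl}_G(E)\in\psi(U)$, the property follows from Claim 2, equation (2) and Lemma 2(a).

Order the vertices $v\notin I$, and choose the values $\varphi(e_v)\in\{0\}\times Q$ in this order. Assign each remaining error $E$ to the last vertex $v\notin I$ in the support of $\mathrm{Cl}_G(E)$. When $v$ is reached, exactly one choice of $\varphi(e_v)$ would make the $Q$-component of $\varphi(\mathrm{Cl}_G(E))$ zero.

An error assigned to $v$ acts nontrivially on $v$ or on a neighbour of $v$. The degree of $v$ is at most $\dim U+O(1)=O(\ell)$. So the number of excluded choices is
$$O(\ell\, n^{w-1})=O(k^{w-1}\ell^{3w-2}).$$
This is less than $|Q|$ because $\ell$ is large, and a permitted choice exists. ∎

*Proof of Lemma 1.* By Claim 3, no nontrivial error of weight at most $w$ induces zero. Hence $\mathrm{Gdist}(G)\ge d$.

For the lower bound, let $J\subseteq V$ detect $S$. After a translation we may assume $0\in J$. Put $C=\varphi^{-1}(J\times\{0\})$. The map $\varphi$ sends a difference of two codewords to $(V\setminus S)\times\{0\}$. By Claim 3 and Fact 1, $C$ is admissible. Since $\varphi$ is surjective, $|C|=2^{n-\kappa}|J|/|V|$. If $J$ is linear, then so is $C$.

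For the upper bound, let $C$ be admissible. By Lemma 2(b) and (2), $C$ detects $\psi(u)$ for every nonzero $u\in(S\cup\{0\})\times Q$. Fix $c\in\mathbb F_2^n$ and consider
$$\{u\in U: c+\psi(u)\in C\}.$$
Distinct elements of this set have distinct $V$-components, and these components form a code detecting $S$. So each of the $2^{n-\kappa}/|V|$ cosets of $\psi(U)$ contains at most $\rho(S)|V|$ codewords.

If $C$ is linear, then the components obtained for $c=0$ form a subspace. Also, no coset of $\psi(U)$ contains more codewords than $\psi(U)$ itself. The bound then holds with $\rho^{\rm lin}(S)$. ∎

## IV. NEXP-hardness of the maximum dimension

We now produce hard sets $S$. A *periodic system* consists of a group $\Lambda=\mathbb F_2^N$, a finite set $A$, and a list of *templates*. Its Boolean variables are indexed by $\Lambda\times A$. A template is a list of pairs $(s,a)\in\Lambda\times A$, together with a predicate given by its truth table. For each $x\in\Lambda$, it imposes that predicate on the variables $(x+s,a)$.

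By merging repetitions, we may take the pairs in a template to be distinct. Their number is its *arity*. The *value* of the system is the largest fraction of its constraints that one assignment satisfies.

**Lemma 3.** *There are a constant $\eta>0$ and a polynomial-time reduction from Oracle-3SAT to periodic systems of constant arity, which maps yes-instances to systems of value $1$ and no-instances to systems of value at most $1-\eta$.*

The proof is in the appendix. We next amplify the gap and convert the system into a list of errors.

**Lemma 4.** *There are an absolute integer constant $c$ and an algorithm with the following property. Given an instance $\Psi$ of Oracle-3SAT and an integer $\nu\ge|\Psi|+c$, it outputs within $\nu^c$ steps a set $S$ of nonzero binary vectors and a rational $\theta>0$. For a yes-instance $\rho(S)\ge\theta$, and for a no-instance $\rho(S)\le6\theta/\nu$.*

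*Proof. Step 1: amplification.* Take the system of Lemma 3, with $\tau_0$ templates, and a $(1/\nu)$-biased multiset $\Sigma$ in $\Lambda$. Regard $(\sigma,j)\in\Omega=\Sigma\times[\tau_0]$ as template $j$ shifted by $\sigma$. Apply Fact 5 to $\Omega$ with $\gamma=\eta/2$, and let each tuple define a new template, the conjunction of its members.

The new arity is $O(\log\nu)$, so the new system has size $\mathrm{poly}(\nu)$. By repeating the list, we may assume it has $\tau\ge\nu$ templates. For a yes-instance its value is $1$.

For a no-instance, fix an assignment, and let $f(x)$ be the fraction of the old templates violated at $x$. The fraction of $\Omega$ violated at $x$ is $\mathbb E_\sigma f(x+\sigma)$. As a function of $x$, this has mean at least $\eta$ and variance at most $\nu^{-2}$. By Chebyshev's inequality, it is below $\eta/2$ for at most a $4/(\eta\nu)^2\le1/\nu$ fraction of $x$. At every other $x$, at most a $1/\nu$ fraction of the new templates hold. The value is therefore at most $2/\nu$.

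*Step 2: a conflict graph.* We use the graph of [18]. Let $B_0$ consist of the pairs formed by a template and a satisfying assignment of its predicate. An element of $\Lambda\times B_0$ assigns values to some of the variables. Join two elements if they disagree on a variable, and call the resulting graph $H$. Its independence number $\alpha(H)$ equals $\tau|\Lambda|$ times the value of the system.

Translations by $\Lambda$ are automorphisms of $H$. The $\Lambda$-components of adjacent vertices differ by an element of $\Delta_0$, the set of sums of two shifts occurring in the templates. This set contains $0$ and has polynomial size.

By Claim 1, find a subspace $\Lambda'$ of index at most $|\Delta_0|$ with $\Lambda'\cap\Delta_0=\{0\}$. Write $\Lambda=\Lambda'\oplus\Lambda''$, put $B=\Lambda''\times B_0$, and let $\Delta$ be the projection of $\Delta_0$ to $\Lambda'$. Now $H$ has vertex set $\Lambda'\times B$, with $|B|=\mathrm{poly}(\nu)$. If $(x,b)$ and $(x',b')$ are adjacent, then
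$$b\ne b'\qquad\text{and}\qquad x+x'\in\Delta .$$
By translation invariance in characteristic two, adjacency depends only on $x+x'$ and the unordered pair $\{b,b'\}$.

*Step 3: the errors.* This step adapts the embedding of [11], [12]. Choose distinct nonzero elements $\beta_b$, $b\in B$, in a field of characteristic two and size $O(|B|)$. Let $W$ be the space of triples over this field, and put $z_b=(\beta_b,\beta_b^3,\beta_b^5)$. By the BCH bound, no nonempty set of at most six of the $z_b$ sums to zero.

Let $S\subseteq\Lambda'\times W$ be obtained from $\Delta\times(W\setminus\{0\})$ by removing every $(s,z_b+z_{b'})$ for which $(0,b)$ and $(s,b')$ are nonadjacent. This set can be listed in time $\mathrm{poly}(\nu)$. We show that
$$\alpha(H)\le\rho(S)\,|\Lambda'||W|\le\alpha(H)+4|\Lambda'|. \tag{3}$$
The first inequality holds because $(x,b)\mapsto(x,z_b)$ sends independent sets to codes detecting $S$.

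For the second, suppose that $Y\subseteq W$ has at least five elements, any two of which differ by a vector of the form $z_b+z_{b'}$. Then $Y$ lies in exactly one translate of $\{z_b:b\in B\}$. To see this, translate so that $0\in Y$. The other elements correspond to distinct pairs from $B$. Any two of these pairs intersect, since otherwise a nonempty set of at most six of the $z_b$ would sum to zero. Four or more pairwise intersecting pairs have a common element, which gives the required translate. It is unique because a nonzero vector equals $z_b+z_{b'}$ for at most one pair, so two distinct translates share at most two elements.

Now let $J$ detect $S$, and put $J_x=\{y:(x,y)\in J\}$. Discard the slices $J_x$ with at most four elements, which loses at most $4|\Lambda'|$ codewords. Since $0\in\Delta$, each remaining slice lies in a unique translate $y_x+\{z_b\}$. If two remaining slices have $x+x'\in\Delta$, the observation also applies to $J_x\cup J_{x'}$, and so $y_x=y_{x'}$.

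Map each remaining codeword $(x,y_x+z_b)$ to the vertex $(x,b)$. If two of these vertices were adjacent, their codewords would differ by $(x+x',z_b+z_{b'})\in S$. So the vertices form an independent set, and (3) follows.

Finally, put $\theta=\tau|\Lambda|/(|\Lambda'||W|)$. For a yes-instance, (3) gives $\rho(S)\ge\theta$. For a no-instance, it gives $\rho(S)\le(2/\nu+4/\tau)\theta\le6\theta/\nu$. ∎

*Proof of Theorem 1.* The problem $\mathrm{MaxDim}_d$ is in NEXP, since one can guess $C$ and check Fact 1.

Given $\Psi$, apply Lemma 4 with $\nu$ equal to $|\Psi|$ plus a large constant depending on $d$. Apply Lemma 1 to the resulting set $S$, and output $G$ together with $K=\lceil2^{n-\kappa}\theta\rceil$. We have $\mathrm{Gdist}(G)\ge d$ and $n\le(\nu^c+c_d)^4\le\nu^{5c}$.

For a yes-instance, $K_d(G)\ge K$. For a no-instance,
$$K_d(G)\le6K/\nu<K/\sqrt\nu\le K/n^{\varepsilon},\qquad\text{where }\varepsilon=1/(10c).$$
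Thus $\mathrm{GapDim}_{d,\varepsilon}$ is NEXP-hard, and hence so is $\mathrm{MaxDim}_d$. ∎

### A. Linear codes and unconditional lower bounds

*Proof of Theorem 2.* There are at most $(3n+1)^{d-1}$ Pauli operators of weight less than $d$, including the identity. Given a basis of $C$, Fact 1 can therefore be checked in polynomial time. This proves membership in NP.

For hardness we use the classical connection between colourings and subspaces [19]. Given a graph on $r$ vertices, let $S\subseteq\mathbb F_2^r$ consist of the vectors $e_u+e_v$ for its edges $uv$. The kernel of a linear map $f:\mathbb F_2^r\to\mathbb F_2^2$ detects $S$ exactly when $v\mapsto f(e_v)$ is a proper colouring. So $\rho^{\rm lin}(S)\ge1/4$ if and only if the graph is 4-colourable, which is NP-hard to decide. Lemma 1 completes the reduction.

For the algorithm, let $V_0$ be the subspace of $\mathbb F_2^n$ defined by the second condition of Fact 1. Every admissible code lies in $V_0$. Apply Claim 1 to $V_0$ and the nonzero vectors in $V_0$ induced by errors of weight less than $d$. The result is an admissible linear code of size at least $|V_0|/(3n+1)^{d-1}$. ∎

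**Corollary 3.** *Fix $d\ge2$, and let $\varepsilon$ be as in Theorem 1.*

1. *For some $\gamma>0$, no algorithm solves $\mathrm{GapDim}_{d,\varepsilon}$ in time $O(2^{n^\gamma})$, even nondeterministically and under the promise $\mathrm{Gdist}(G)\ge d$.*
2. *Infinitely many graphs with $\mathrm{Gdist}(G)\ge d$ satisfy $K_d(G)>n^{\varepsilon}K_d^{\rm lin}(G)$.*

*Proof.* By the nondeterministic time hierarchy theorem [20], some language in NEXP cannot be decided in nondeterministic time $O(2^N)$ on inputs of length $N$. Theorem 1 reduces it to instances with $n=N^{O(1)}$, which gives the first statement.

If the second statement failed, then on all but finitely many promised graphs we could solve the gap problem by guessing an admissible linear code of size at least $K/n^\varepsilon$. This contradicts the first statement. ∎

## V. Conclusion

For every fixed distance $d\ge2$, deciding whether a given graph carries a CWS code of a given dimension is NEXP-complete. Restricting to linear classical codes lowers the complexity to NP-complete. Among polynomial-time approximations of the dimension, the Gilbert–Varshamov guarantee is optimal up to the exponent.

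These are worst-case results in which the graph is part of the input. They do not address the largest code over all graphs of a given order.

Our exponent $\varepsilon$ does not grow with $d$, whereas that of the algorithm does, and it would be interesting to know whether the factor $n^{\Omega(d)}$ is hard. Also, only the gadgets $\Gamma_i$ in our construction are guaranteed to be 4-cycle free. We do not know the complexity when the whole graph is 4-cycle free, in which case its graph state distance is determined to within one by [6].

## Appendix: Claims in the proof of Lemma 3

The ingredients are standard: arithmetization [15], the representation of polynomials vanishing on a cube [21], the line test [22], [23], and composition [24], [25]. We arrange them so that all constraints are invariant under translations of $\mathbb F_2^N$. For earlier PCPs with linear structure, see [26]. Distances between functions are relative Hamming distances.

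**Fact 6** ([23], Theorem 13). *There is a constant $c_0\ge2$ with the following property. Let $\mathbb F$ be a finite field with $|\mathbb F|\ge c_0D$, and let $f:\mathbb F^h\to\mathbb F$. Suppose that, for uniform $x$ and $v$, the function $t\mapsto f(x+tv)$ has expected distance at most $\xi\le1/20$ from the polynomials of degree at most $D$. Then $f$ is within $2\xi$ of a polynomial of total degree at most $D$.*

**Fact 7** (Assignment testers [24], [25]; see also [27]). *For every $\gamma>0$ there are $\eta_0>0$ and a polynomial-time algorithm that turns a Boolean circuit into a list of constraints of constant arity, on its inputs and on auxiliary Boolean variables, with two properties. Every accepted input extends to an assignment satisfying all the constraints. If an input has distance at least $\gamma$ from every accepted input, then each of its extensions violates at least an $\eta_0$ fraction of them.*

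**Claim 4.** *Fact 6 holds for vector-valued $f$, with $4\xi$ in place of $2\xi$.*

*Proof.* For each linear functional $\lambda$, the function $\lambda f$ is within $2\xi$ of a polynomial $g_\lambda$ of degree at most $D$. Distinct polynomials of degree at most $D$ have distance at least $1/2>6\xi$, so $g_\lambda$ depends linearly on $\lambda$. Hence $g_\lambda=\lambda g$ for a single polynomial map $g$ of degree at most $D$. Wherever $f\ne g$, a random $\lambda$ distinguishes them with probability at least $1/2$. ∎

**Claim 5.** *Let $\Sigma$ be $1/2$-biased in a binary vector space, and let $f$ be a function from that space to any set. Then $f$ is within $2\Pr_{x,\sigma}[f(x)\ne f(x+\sigma)]$ of a constant.*

*Proof.* Let $\mu_i$ be the densities of the level sets of $f$. The operator norm bound, applied to their indicators, gives
$$\Pr[f(x)=f(x+\sigma)]\le\sum_i\big(\mu_i^2+\tfrac12(\mu_i-\mu_i^2)\big)\le\tfrac12+\tfrac12\max_i\mu_i .$$
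Rearranging proves the claim. ∎

*Arithmetization.* Conjoin to $\Psi$ the conditions that $\pi_iu=\pi_ju$ implies $y_i=y_j$, for $1\le i<j\le3$. Arithmetize the negation of the resulting formula over $\mathbb F_2$, obtaining a polynomial $P_0$. Put
$$P=(P_0,\ y_1^2+y_1,\ y_2^2+y_2,\ y_3^2+y_3).$$
The map $P$ can be evaluated in polynomial time. Let $e\ge3$ be a polynomially bounded upper bound on its degree, and put $D=em'$.

Set $\delta=1/300$. Take a field $\mathbb F$ of characteristic two and size $O(D^2)$, with $|\mathbb F|\ge\max\{c_0D,\,4D^2,\,1/\delta\}$. Let $\pi_0$ be the identity on $\mathbb F^m$. For $y_0=(y_{0,1},\dots,y_{0,m})\in(\mathbb F^4)^m$, define
$$R(u,y_0,y_1,y_2,y_3)=P(u,y_1,y_2,y_3)+\sum_{j=1}^m(u_j^2+u_j)\,y_{0,j}.$$

**Claim 6.** *$\Psi$ is a yes-instance if and only if there are polynomial maps $g_0,\dots,g_3$ of degree at most $D$ such that*
$$R\big(u,g_0(\pi_0u),\dots,g_3(\pi_3u)\big)=0\qquad\text{for all }u\in\mathbb F^m. \tag{4}$$

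*Proof.* If (4) holds, restrict it to Boolean $u$. It says that $g_1,g_2,g_3$ are Boolean on the cube, agree there, and satisfy $\Psi$.

Conversely, let $g_1=g_2=g_3$ be the multilinear extension of a satisfying function. Substituting into $P$ gives a map of degree at most $D$ that vanishes on $\{0,1\}^m$. Divide it successively by the polynomials $u_j^2+u_j$. The remainder is multilinear and vanishes on the cube, so it is zero. The quotients have degree at most $D$ and form $g_0$. ∎

*The checks.* Let $\Lambda=\mathbb F^m\times\mathbb F^m$, regarded as a binary vector space. For $0\le i\le3$ and $t\in\mathbb F$, let $\Lambda_{i,t}$ be the kernel of $(u,v)\mapsto\pi_i(u+tv)$. Fix linear surjections $L_{i,t}:\Lambda\to\Lambda_{i,t}$, and a $1/2$-biased multiset $\Sigma$ in $\Lambda$.

A *labelling* gives each $x\in\Lambda$ an address $a(x)=(a'(x),a''(x))\in\Lambda$ and univariate polynomial maps $p_0^x,\dots,p_3^x$ of degree at most $D$. The map $p_i^x$ takes values in the range of the variable $y_i$. Each label is a bit string of polynomial length.

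For $(t,\sigma)\in\mathbb F\times\Sigma$, the check at $x$ reads six labels and requires:

1. $R\big(a'(x),p_0^x(0),\dots,p_3^x(0)\big)=0$;
2. $a(x+\sigma)=a(x)+\sigma$;
3. $p_i^{\,x+L_{i,t}\sigma}(t)=p_i^x(t)$ for $0\le i\le3$.

Neither the six shifts nor the predicate depends on $x$.

**Claim 7.** *For a yes-instance, some labelling passes all checks. For a no-instance, every labelling fails more than a $\delta$ fraction of them.*

*Proof.* For a yes-instance and $x=(u,v)$, take $a(x)=x$ and $p_i^x(t)=g_i(\pi_i(u+tv))$, with the $g_i$ of Claim 6.

Now suppose that a labelling fails at most a $\delta$ fraction of the checks. By condition 2 and Claim 5, $a(x)+x$ is constant outside a $2\delta$ fraction of $x$. Translating the labelling by this constant does not change the fraction of failed checks. So we may assume that $a(x)=x$ outside a $2\delta$ fraction.

Next, apply Claim 5 to $x\mapsto p_i^x(t)$ on each coset of $\Lambda_{i,t}$, using condition 3. Averaging over the cosets and over $t$ gives functions $f_i$ with
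$$\Pr_{x=(u,v),\,t}\big[p_i^x(t)\ne f_i(t,\pi_i(u+tv))\big]\le2\delta .$$

Consider a random line in the domain of $f_i$. Except with probability $1/|\mathbb F|\le\delta$, its direction has nonzero first coordinate. In that case it can be reparametrized as $t\mapsto(t,u'+tv')$ with $(u',v')$ uniform, which is also the distribution of $(\pi_iu,\pi_iv)$. So Claim 4 applies with $\xi=3\delta$, and $f_i$ is within $12\delta$ of a polynomial map $h_i$ of degree at most $D$.

The point $(t,\pi_i(u+tv))$ is uniform. Hence $p_i^x(t)$ and $h_i(t,\pi_i(u+tv))$ differ for at most a $14\delta$ fraction of the pairs $(x,t)$. For fixed $x$, both are polynomials in $t$ of degree at most $D\le|\mathbb F|/2$. They are therefore identical outside a $28\delta$ fraction of $x$.

Condition 1 fails for at most a $\delta$ fraction of $x$. Put $g_i=h_i(0,\cdot)$. The equation in (4) then holds outside a fraction
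$$\delta+2\delta+4\cdot28\delta<1/2$$
of the points $u$. Its left side has degree at most $eD\le|\mathbb F|/4$, so it vanishes identically by the Schwartz–Zippel lemma. By Claim 6, $\Psi$ is a yes-instance. ∎

*Proof of Lemma 3.* Encode the labels with an explicit binary linear code of polynomial length and constant relative distance $\zeta>0$ [28]. Give each $x\in\Lambda$ a block of Boolean variables for its encoded label.

For each $(t,\sigma)$, form a circuit on six blocks that accepts when they encode labels passing the check. Apply Fact 7 with $\gamma=\zeta/12$, and give each $x$ its own copy of the auxiliary variables of each circuit. The circuits do not depend on $x$, so the resulting constraints are the templates of a periodic system. Repeat the lists of constraints so that their lengths, for different $(t,\sigma)$, are within a factor of two of each other.

For a yes-instance, the system has value $1$. For a no-instance, fix an assignment and decode each block to a nearest codeword. By Claim 7, more than a $\delta$ fraction of the checks fail on the decoded labels.

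For a failed check, every accepted input contains, in some block, a codeword other than the decoded one. That codeword has distance at least $\zeta/2$ from the actual block. So the actual input has distance at least $\zeta/12$ from every accepted input. By Fact 7, at least a fraction $\eta=\delta\eta_0/2$ of all constraints are violated. ∎
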